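# A Density Clipping Algorithm and Optimal Rates for Simultaneously Private Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private learning of linear classifiers under the form of $(\epsilon,\delta)$-privacy used by Rajkumar and Agarwal [1], in which one set of outputs, of probability $1-\delta$, must be safe against all neighboring data sets at once. Their excess risk bound grows as $d^2$ in the dimension, whereas the usual form of $(\epsilon,\delta)$-privacy permits $d$. We determine what their definition really costs. For a fixed loss and regularizer, with $N^{-1/3}\le\epsilon\le1$ and $\delta\le\min\{\epsilon,0.05\}$, the optimal excess empirical risk on $N$ examples has order
$$\min\Big\{1,\ \frac{d\,\min\{d,\log(N/\delta)\}}{N^2\epsilon^2}\Big\}.$$
Objective perturbation cannot improve on $d^2$ with any noise density, but a small correction to its output density can. The same correction applies to general approximately private algorithms, at a cost independent of the data domain. The factor $\log N$ is necessary even when $\delta$ is a constant. To prove this, we replace group privacy with a weighted form of Plünnecke's inequality.

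## 1 Introduction

An $(\epsilon,\delta)$-private algorithm is often described as one that protects everybody except with probability $\delta$. The standard definition promises less. It compares two data sets at a time, and each comparison has its own allowance $\delta$. It can therefore happen that nearly every output violates the likelihood ratio bound for some neighbor of the input.

In their work on multiparty classification, Rajkumar and Agarwal [1] used a definition that does match the informal description. Following [4, 5], they fix the exceptional outputs before the neighbor is chosen. We call this *simultaneous privacy*. They showed that Gaussian objective perturbation satisfies it, with excess risk proportional to $d^2$, the same order as under pure privacy [7]. Under the standard definition, the same mechanism needs less noise and has excess risk proportional to $d$ [8]. Is the extra factor of $d$ due to the analysis, the algorithm, or the definition?

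In this paper, we show that the algorithm is responsible for all of it except a factor of at most $\log(N/\delta)$, which is due to the definition. Our upper bound comes from a general procedure that makes an approximately private algorithm simultaneously private while barely changing its output distribution. Our matching lower bound applies to all algorithms, even at the value $\delta=0.05$ used in the experiments of [1].

**Organization of the paper.** Section 2 gives definitions and discusses earlier work. Section 3 develops the algorithm, and Sections 4 and 5 analyze its privacy and its error. Section 6 gives the lower bound. Proofs are in the appendix.

## 2 Preliminaries and Background

### 2.1 Differential Privacy

A data set is a tuple $D\in Z^N$, and two data sets are *neighbors* if they differ in at most one position. We describe an algorithm $\mathcal A$ by its output densities $p_D(\omega)$. These are taken with respect to a fixed $\sigma$-finite measure on the output space $\Omega$, and are jointly measurable in $(D,\omega)$.

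**Definition.** Distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for all events $S$. An algorithm is *$(\epsilon,\delta)$-differentially private* if its output distributions on any two neighbors are $(\epsilon,\delta)$-close [2, 3].

The case $\delta=0$ is called pure privacy, and the case $\delta>0$ approximate privacy.

### 2.2 Differential Privacy in Empirical Risk Minimization

Given examples $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with $\|\mathbf x_i\|\le1$, let $\mathbf w^*$ minimize
$$J_D(\mathbf w)=\frac1N\sum_{i=1}^N\phi(y_i\mathbf w^\top\mathbf x_i)+\frac\lambda2\|\mathbf w\|^2,\qquad\lambda>0.$$
Throughout, $\phi$ is convex and twice continuously differentiable, with $|\phi'|\le1$, $\phi''\le c$ and $\phi'(0)\ne0$. The logistic loss is an example. The *excess risk* of $\mathbf w$ is $J_D(\mathbf w)-J_D(\mathbf w^*)$.

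**Objective perturbation.** This method [7] draws $\boldsymbol\eta$ from a density $\nu$ and minimizes $J_D(\mathbf w)+\boldsymbol\eta^\top\mathbf w/N$. Its output satisfies $\boldsymbol\eta=-N\nabla J_D(\mathbf w)$, and so has density
$$p_D(\mathbf w)=\nu\big(-N\nabla J_D(\mathbf w)\big)\,\det\big(N\nabla^2J_D(\mathbf w)\big).\tag{1}$$
Strong convexity gives
$$J_D(\mathbf w)-J_D(\mathbf w^*)\le\frac{\|\boldsymbol\eta\|^2}{2\lambda N^2}.\tag{2}$$
We write GOP for the case $\boldsymbol\eta\sim\mathcal N(0,\sigma^2\mathbf I)$.

### 2.3 Simultaneously Private Classification

**Definition.** An algorithm is *$(\epsilon,\delta)$-simultaneously private* if for every $D$ there is a set $\Omega_D$ with $\Pr[\mathcal A(D)\in\Omega_D]\ge1-\delta$ such that
$$p_D(\omega)\le e^\epsilon p_{D'}(\omega)\quad\text{for all }\omega\in\Omega_D\text{ and all neighbors }D'\text{ of }D.$$
The guarantee is *two-sided* if also $p_{D'}(\omega)\le e^\epsilon p_D(\omega)$ for the same $\omega$ and $D'$.

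The one-sided version is the definition in [1], and the two-sided version is the one in [5]. Both imply $(\epsilon,\delta)$-differential privacy. Our algorithms meet the two-sided version, and our lower bounds assume only the one-sided version. The target parameters will always satisfy
$$0<\epsilon\le1,\qquad0<\delta\le\min\{\epsilon,1/20\}.$$

### 2.4 Related Work

Simultaneous privacy was introduced by Machanavajjhala et al [4] under the name probabilistic differential privacy. Götz et al [5] gave approximately private algorithms, with arbitrarily small $\delta$, that satisfy it for no nontrivial parameters. The same name is now often used when the exceptional set may depend on the *pair* of neighbors (see e.g. [19]). That pairwise notion is essentially equivalent to approximate privacy [6]. Passing from it to the simultaneous notion by a union bound multiplies $\delta$ by $N|Z|$. Already for the $2^d$ vertices of a cube, this brings back the factor $d^2$.

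For strongly convex risk minimization, the dependence on the dimension is $d^2$ under pure privacy and $d$ under approximate privacy [7, 8, 10]. The privacy analysis of GOP for one pair of neighbors is due to Kifer et al [8], and was corrected and sharpened for linear models by Redberg et al [9].

Lower bounds under approximate privacy rest on fingerprinting [11, 12]. Steinke and Ullman [13] obtained the optimal dependence on $\delta$ for $\delta\le N^{-1-\Omega(1)}$ by repeating records and applying group privacy. We use both ideas. Their theorem does not give our lower bound, since a simultaneously private algorithm may publish its entire input with probability $\delta=0.05$.

Two further ideas are borrowed. Clipping a density into a band around a reference density is a known way to purify a randomizer of a single record (see e.g. [14]). With $N$ records there are $N$ bands, and the new issue is to keep them consistent. Our substitute for group privacy adapts Petridis's proof [16] of Plünnecke's inequality for sumsets [15].

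## 3 A New Algorithm for Simultaneously Private Classification

### 3.1 Basic Idea

By Eq. (1), the privacy loss of GOP due to an example $\mathbf x$ is governed by $|\boldsymbol\eta^\top\mathbf x|/\sigma^2$. For a fixed $\mathbf x$ this has order $1/\sigma$. Its supremum over $\mathbf x$ has order $\sqrt d/\sigma$, which is why [1] takes $\sigma$ of order $\sqrt d/\epsilon$.

With less noise, almost every output has an offending neighbor. However, each particular neighbor offends on very few outputs. It should therefore be cheap to change that neighbor's density on those outputs.

### 3.2 Privacy Considerations: Attempt 1

We first ask whether a better noise distribution would be enough. It would not.

**Proposition 3.1.** Let $N\lambda\ge c/\epsilon$, and let $\nu$ be any density for which the densities in Eq. (1) are $(\epsilon,\delta)$-simultaneously private. Then on some data set, with probability more than $1/2$, objective perturbation has excess risk at least
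$$\frac{\phi'(0)^2\,d^2}{578\,\lambda N^2\epsilon^2}.$$

The proof is a volume argument. Thus the dependence on $d$ in [1] is the best possible for the method.

### 3.3 Privacy Considerations: Attempt 2

We instead modify the densities of a given algorithm $\mathcal A$. Fix any element of $Z$ and call it *null*. For classification we take $(\mathbf 0,1)$. Let $D^i$ be $D$ with its $i$-th entry made null, and let $D^0=D$. For a parameter $\alpha>0$, write
$$I(t)=[e^{-\alpha}t,\ e^{\alpha}t].$$
All neighbors that differ from $D$ in position $i$ share the same $D^i$. If we clip each of their densities into the band $I(p_{D^i}(\omega))$, they will all be within a factor $e^{2\alpha}$ of one another, however many of them there are.

**Conflicting bands.** Each data set is subject to $N$ bands, and these may be disjoint. We resolve this by letting $D^i$ impose its band only when it passes a test. Call a data set $E$ *calm at $\omega$* if
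$$p_{E^j}(\omega)\in I(p_E(\omega))\quad\text{for }j=1,\dots,N.$$
If $D^i$ and $D^j$ are both calm at $\omega$, then both of their bands contain the density of $(D^i)^j=(D^j)^i$. Finitely many intervals that meet pairwise have a common point. Hence
$$C_D(\omega)=\bigcap_{1\le i\le N:\ D^i\text{ calm at }\omega}I(p_{D^i}(\omega))$$
is never empty. If no $D^i$ is calm, we take $C_D(\omega)=[0,\infty)$. Define
$$u_D(\omega)=\text{the point of }C_D(\omega)\text{ nearest to }p_D(\omega).\tag{3}$$
Algorithm 1 samples from the density proportional to $u_D$, and Algorithm 2 applies it to GOP.

---

**Algorithm 1** CLIP (Density Clipping)

**Input:** algorithm $\mathcal A$, data set $D$, parameter $\alpha$

**repeat**

1. Draw $i$ uniformly from $\{0,\dots,N\}$ and draw $\omega\sim\mathcal A(D^i)$.
2. Compute $u_D(\omega)$ from Eq. (3).
3. With probability $u_D(\omega)\big/\sum_{j=0}^Np_{D^j}(\omega)$, **return** $\omega$.

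---

**Algorithm 2** CGOP (Clipped Gaussian Objective Perturbation)

**Input:** data set $D$; constants $\epsilon,\delta,\lambda$

1. Set $\sigma^2=800\,\epsilon^{-2}\log\big(200N^2/(\epsilon\delta)\big)$.
2. Let $\mathcal A$ be GOP with this variance.
3. **return** $\mathbf w_{\rm cgop}=\mathrm{CLIP}(\mathcal A,D,2\epsilon/5)$.

---

## 4 Privacy Analysis

We begin with a general algorithm on an arbitrary domain.

**Theorem 4.1.** Let $\epsilon_0,\delta_0\ge0$ and $\gamma>0$ satisfy $\alpha:=\epsilon_0+\gamma\le1$ and $20N^2\delta_0\le\gamma$. Suppose $\mathcal A(D)$ and $\mathcal A(D^i)$ are $(\epsilon_0,\delta_0)$-close for all $D$ and $i$, as is the case when $\mathcal A$ is $(\epsilon_0,\delta_0)$-differentially private. Then:

1. Algorithm 1 is two-sided $(2\epsilon_0+3\gamma,\ 20N^2\delta_0/\gamma)$-simultaneously private.
2. On every $D$, its output is within total variation distance $2N\delta_0$ of $\mathcal A(D)$.
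3. It takes at most $3N$ rounds in expectation, each with $O(N^2)$ density evaluations.

The proof needs a union bound over only $O(N^2)$ pairs of data sets. When $\delta_0$ is negligible, the theorem shows that separations such as the one in [5] disappear after a negligible change to the algorithm.

**Application to classification.** Combining Theorem 4.1 with the pairwise analysis of GOP gives the following.

**Theorem 4.2.** If $N\lambda\ge10c/\epsilon$, then Algorithm 2 is two-sided $(\epsilon,\delta)$-simultaneously private.

As in the analysis of GOP in [1], we assume exact minimization and real arithmetic. The guarantee concerns the released classifier, whose distribution does not depend on how the data are divided among parties. In a multiparty implementation, the intermediate values of Algorithm 1 must remain inside the secure computation.

## 5 Generalization Analysis

Since clipping changes the output distribution so little, CGOP inherits the error bounds of GOP with the smaller variance.

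**Theorem 5.1.** Let $N\lambda\ge10c/\epsilon$ and $0<\delta'<1$. For every $D$, with probability at least $1-\delta'-\delta/N$,
$$J_D(\mathbf w_{\rm cgop})-J_D(\mathbf w^*)\le\frac{\sigma^2\,(2d+3\log(1/\delta'))}{2\lambda N^2}.$$
For $\epsilon\ge1/N$ we have $\sigma^2=O(\log(N/\delta)/\epsilon^2)$.

The next result concerns the expected loss $\mathcal L(\mathbf w)=\mathbf E_{(\mathbf x,y)\sim\mathcal Q}[\phi(y\mathbf w^\top\mathbf x)]$.

**Theorem 5.2.** There is an absolute constant $\kappa$ with the following property. Fix $\mathbf w_0\ne\mathbf 0$ and $\tau>0$, and set $\lambda=\tau/\|\mathbf w_0\|^2$. If $D\sim\mathcal Q^N$ and
$$N\ge\kappa\max\Big\{\frac{\|\mathbf w_0\|^2\log(e/\delta')}{\tau^2},\ \frac{c\|\mathbf w_0\|^2}{\tau\epsilon},\ \frac{\|\mathbf w_0\|\,\sigma\sqrt{d+\log(1/\delta')}}{\tau}\Big\},$$
then $\mathcal L(\mathbf w_{\rm cgop})\le\mathcal L(\mathbf w_0)+\tau$ with probability at least $1-2\delta'-\delta/N$.

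Both proofs follow the route of [7] and [1].

**Comparison with the bounds of [1] and [8].** At constant confidence, the factor $d^2\log(1/\delta)$ in the excess risk bound of [1] becomes $d\log(N/\delta)$. The term linear in $d$ in their sample complexity becomes $\sqrt d$, up to a logarithm. These gains hold under a privacy definition at least as strong as theirs. Relative to [8], which gives only approximate privacy, $\log(1/\delta)$ becomes $\log(N/\delta)$. We show next that this last change cannot be avoided.

## 6 Lower Bounds

Simultaneous privacy compares a data set with all of its neighbors at a total cost of $\delta$. For a lower bound we would like to do the same for all data sets within distance $k$. Iterating the definition does not achieve this, because each intermediate data set brings its own exceptional set. The following theorem removes the difficulty whenever the data sets are indexed by an abelian group.

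**Theorem 6.1.** Let $G$ be a finite abelian group, let $B\subseteq G$, and let $(p_h)_{h\in G}$ be probability densities. Suppose each $h$ has a set $\Omega_h$ of $p_h$-probability at least $1-\delta$ on which $p_h\le e^\epsilon p_{h+b}$ for all $b\in B$. Then for every $\gamma>0$ there are functions $\tilde p_h\ge0$ such that
$$\tilde p_h\le e^{\epsilon+2\gamma}\,\tilde p_{h+b}\quad\text{everywhere, for all }h\in G,\ b\in B,$$
and
$$\frac1{|G|}\sum_{h\in G}\|\tilde p_h-p_h\|_1\le\delta\Big(1+\frac1\gamma\Big).$$

The error depends on neither $|G|$ nor $|B|$. Our lower bound applies the theorem to data made of many clusters whose sizes vary independently. An accurate output leaves many clusters that could each be removed to produce a false accusation in a fingerprinting attack. Theorem 6.1 lets us count all of these removals against a single error term.

Write
$$\mathcal R=\min\Big\{1,\ \frac{d\,\min\{d,\log(N/\delta)\}}{N^2\epsilon^2}\Big\}.$$

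**Theorem 6.2.** There is an absolute constant $\kappa_1>0$ with the following property. Let $\epsilon\ge N^{-1/3}$, and let $\mathbf w$ be any function of the output of an $(\epsilon,\delta)$-simultaneously private algorithm. Then on some data set $D$, with probability more than $1/4$,
$$J_D(\mathbf w)-J_D(\mathbf w^*)>\kappa_1\frac{\phi'(0)^2}{c+\lambda}\,\mathcal R.$$

Let $\mathcal E^*$ be the infimum of the excess risks that an $(\epsilon,\delta)$-simultaneously private algorithm can guarantee, with probability $3/4$, on every data set.

**Corollary 6.3.** If $\epsilon\ge N^{-1/3}$ and $N\lambda\ge10c/\epsilon$, then under either version of the definition,
$$\kappa_1\frac{\phi'(0)^2}{c+\lambda}\,\mathcal R\ \le\ \mathcal E^*\ \le\ \frac{\kappa_2}{\lambda}\,\mathcal R,$$
where $\kappa_2$ is an absolute constant.

For a fixed loss and regularizer, the bounds match in $d$, $N$, $\epsilon$ and $\delta$. They also match in $\lambda$ when $c=O(\lambda)$. We note two consequences.

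**1. Effect of the dimension.** If $d\le\log(N/\delta)$, simultaneous privacy improves on pure privacy by at most a constant factor, and the dependence on $d$ in [1] is optimal. For larger $d$, clipping gains a factor of order $d/\log(N/\delta)$ over objective perturbation.

**2. Effect of the sample size.** Some power of $N$ must be lost in Theorem 4.1. If its factors $N^2$ and $N$ could be replaced by $N^{o(1)}$, then GOP with $\delta_0=N^{-o(1)}$ would give excess risk $o(d\log N/N^2)$ at constant $\epsilon,\delta,\lambda$. For $d=\lceil\log N\rceil$, this contradicts Theorem 6.2.

## 7 Conclusion

We asked what it costs to protect against all neighbors with one exceptional set, as the definition in [1] requires. For general algorithms, it costs at most a constant factor in $\epsilon$ and a factor $O(N^2/\epsilon)$ in $\delta$, whatever the domain. For regularized classification, the optimal excess risk is governed by $d\min\{d,\log(N/\delta)\}$. We have not determined the rate for $\epsilon<N^{-1/3}$, or the optimal dependence on $\lambda$ when $\lambda$ is much smaller than $c$.

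## Appendix

**Proposition 3.1** (objective perturbation needs $d^2$).

*Proof.* Replacing $\phi(t)$ by $\phi(-t)$ and flipping labels if necessary, assume $a:=-\phi'(0)>0$. Let $D$ consist of null examples, so that $\boldsymbol\eta=-N\lambda\mathbf w$. Put $R=ad/(17\epsilon)$ and
$$T(\boldsymbol\eta)=\boldsymbol\eta+\frac{a\,\boldsymbol\eta}{\max\{R,\|\boldsymbol\eta\|\}}.$$

Fix a nonzero $\mathbf w\in\Omega_D$. Let $D'$ contain one example $(\mathbf x,1)$ with $\mathbf x=t\boldsymbol\eta/\|\boldsymbol\eta\|$ and $t\in[0,1]$, its other entries being null. The noise that yields $\mathbf w$ on $D'$ is $\boldsymbol\eta-\phi'(\mathbf w^\top\mathbf x)\mathbf x$. Since $\mathbf w^\top\mathbf x\le0$, convexity gives $-\phi'(\mathbf w^\top\mathbf x)\ge a$. By continuity, some $t$ makes this noise equal to $T(\boldsymbol\eta)$.

The determinants in Eq. (1) for $D'$ and $D$ have ratio at most $1+c/(N\lambda)\le e^\epsilon$. Therefore $\nu(\boldsymbol\eta)\le e^{2\epsilon}\nu(T(\boldsymbol\eta))$ outside a set of $\nu$-probability at most $\delta$.

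The map $T$ is a bi-Lipschitz bijection. Its Jacobian is at least $1$ almost everywhere, and equals $(1+a/R)^d\ge1+17\epsilon$ inside the ball of radius $R$. If $\Pr[\|\boldsymbol\eta\|\le R]\ge1/2$, then
$$e^{2\epsilon}=e^{2\epsilon}\int\nu(T(\boldsymbol\eta))\det T'(\boldsymbol\eta)\,d\boldsymbol\eta\ \ge\ 1-\delta+17\epsilon\big(\tfrac12-\delta\big)\ \ge\ 1+6.65\,\epsilon.$$
This is false, since $e^{2\epsilon}\le1+6.4\epsilon$ on $[0,1]$. So $\|\boldsymbol\eta\|>R$ with probability more than $1/2$. The excess risk on $D$ equals $\|\boldsymbol\eta\|^2/(2\lambda N^2)$, which gives the claim. $\square$

**Theorem 4.1** (guarantees of density clipping).

*Proof.* **Distance.** By Eq. (3),
$$(u_D-p_D)_+\le\sum_i(e^{-\alpha}p_{D^i}-p_D)_+,\qquad(p_D-u_D)_+\le\sum_i(p_D-e^\alpha p_{D^i})_+.$$
By closeness, each summand has integral at most $\delta_0$. With $U_D=\int u_D$, we obtain
$$\int(u_D-p_D)_+\le N\delta_0,\qquad|U_D-1|\le N\delta_0\le\frac\gamma{20},\qquad\Big\|\frac{u_D}{U_D}-p_D\Big\|_1\le3N\delta_0.\tag{4}$$

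**Sampling.** The value $u_D$ is either at most $p_D$ or is the left endpoint of a band. Hence $u_D\le\sum_{j=0}^Np_{D^j}$, and Algorithm 1 is a valid rejection sampler for $u_D/U_D$. It accepts with probability $U_D/(N+1)\ge1/(3N)$. Each round needs only the densities of $D$, the $D^i$ and the $(D^i)^j$. Together with Eq. (4), this proves parts 2 and 3.

**Density ratios.** Let $\Omega_D$ be the set of $\omega$ at which $D^1,\dots,D^N$ are all calm. Let $\omega\in\Omega_D$, and let $D'$ differ from $D$ in position $i$. Since $(D')^i=D^i$, both $u_D(\omega)$ and $u_{D'}(\omega)$ lie in $I(p_{D^i}(\omega))$. Each is therefore at most $e^{2\alpha}$ times the other. By Eq. (4), the normalizers differ by a factor of at most $e^\gamma$. The total factor is $e^{2\epsilon_0+3\gamma}$.

**The exceptional set.** Let $P,Q$ be $(\epsilon_0,\delta_0)$-close with densities $p,q$, and put $S=\{p>e^\alpha q\}$. Then $P(S)\le e^{-\gamma}P(S)+\delta_0$, so $P(S)\le2\delta_0/\gamma$. Likewise, for $S'=\{q>e^\alpha p\}$ we have $P(S')\le Q(S')\le2\delta_0/\gamma$. Thus every data set $E$ is calm at $\mathcal A(E)$ except with probability $4N\delta_0/\gamma$.

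Wherever $D$ is calm, $p_D\le e\,p_{D^i}$ for all $i$. Consequently
$$\int_{\Omega\setminus\Omega_D}p_D\ \le\int_{\{D\text{ not calm}\}}p_D+e\sum_i\int_{\{D^i\text{ not calm}\}}p_{D^i}\ \le\ (1+eN)\frac{4N\delta_0}\gamma.$$
By Eq. (4), passing to $u_D/U_D$ adds at most $N\delta_0$ and then divides by at least $0.95$. The result is at most $20N^2\delta_0/\gamma$. $\square$

**Theorem 4.2** (privacy of CGOP).

*Proof.* Set $\epsilon_0=\gamma=\epsilon/5$, $\delta_0=\epsilon\delta/(100N^2)$ and $t=\sqrt{2\log(2/\delta_0)}$. Then $\sigma=4t/\epsilon_0$. We verify the hypothesis of Theorem 4.1 by the argument of [8].

Let $\boldsymbol\eta$ and $\boldsymbol\eta'$ be the noise vectors that yield $\mathbf w$ on $D$ and on $D^i$. They differ by $s\mathbf x_i$ for a scalar $s$ with $|s|\le1$. The matrices in Eq. (1) are at least $N\lambda\mathbf I$, and they differ by a positive semidefinite matrix of rank at most one and norm at most $c$. Therefore
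$$\Big|\log\frac{p_D(\mathbf w)}{p_{D^i}(\mathbf w)}\Big|\le\frac c{N\lambda}+\frac{2\min\{|\boldsymbol\eta^\top\mathbf x_i|,\ |\boldsymbol\eta'^\top\mathbf x_i|\}+1}{2\sigma^2}.$$
Under $p_D$ the vector $\boldsymbol\eta$ has law $\mathcal N(0,\sigma^2\mathbf I)$, and under $p_{D^i}$ the vector $\boldsymbol\eta'$ does. In either case the minimum is at most $t\sigma$ except with probability $\delta_0$. The right side is then at most $\epsilon_0/2+\epsilon_0/4+\epsilon_0^2/32\le\epsilon_0$. The two distributions are thus $(\epsilon_0,\delta_0)$-close, and Theorem 4.1 gives the parameters $(\epsilon,\delta)$. $\square$

**Theorem 5.1** (excess risk of CGOP).

*Proof.* By [17], a $\chi^2$ variable with $d$ degrees of freedom exceeds $d+2\sqrt{dx}+2x$ with probability at most $e^{-x}$. This threshold is at most $2d+3x$. Taking $x=\log(1/\delta')$ in Eq. (2) proves the bound for GOP. Clipping adds at most $2N\delta_0\le\delta/N$ to the failure probability. $\square$

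**Theorem 5.2** (expected loss of CGOP).

*Proof.* Let $\bar J=\mathcal L+\frac\lambda2\|\cdot\|^2$. We use the following result of [18], valid for convex $1$-Lipschitz losses of linear predictors on the unit ball. There is an absolute constant $C$ such that, with probability at least $1-\delta'$, every $\mathbf w$ satisfies
$$\bar J(\mathbf w)-\min\bar J\le2\big(J_D(\mathbf w)-J_D(\mathbf w^*)\big)+\frac{C\log(e/\delta')}{\lambda N}.$$
The second condition on $N$ lets us apply Theorem 5.1. The first and third conditions then make the right side at most $\tau/2$ for $\mathbf w_{\rm cgop}$. Finally, $\mathcal L\le\bar J$ and $\min\bar J\le\mathcal L(\mathbf w_0)+\tau/2$. $\square$

**Theorem 6.1** (a substitute for group privacy).

*Proof.* Fix $\omega$, and define functions on $G$ by $p(h)=p_h(\omega)$ and $q(h)=p(h)\mathbf 1[\omega\in\Omega_h]$. For $u:G\to[0,\infty)$, write $|u|=\sum_hu(h)$ and set
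$$Mu(h)=\max\Big\{u(h),\ e^{-\epsilon}\max_{b\in B}u(h-b)\Big\},\qquad F(u)=|Mu|-(1+\gamma)|u|.$$
The hypothesis says that $Mq\le p$.

Let $\vee$ and $\wedge$ denote pointwise maximum and minimum. We have $M(u\vee v)=Mu\vee Mv$ and $M(u\wedge v)\le Mu\wedge Mv$. It follows that
$$F(u\vee v)+F(u\wedge v)\le F(u)+F(v).\tag{5}$$

Let $f$ minimize the continuous convex function $F$ over $\{0\le f\le p\}$. We take the minimizer of least Euclidean norm, which is a Borel function of the vector $p$. For every $u\ge0$ we have $F(u\wedge f)\ge F(f)$, so Eq. (5) gives
$$F(u\vee f)\le F(u).$$
Since $F$ is translation invariant and positively homogeneous, the same holds with $f$ replaced by any positive multiple of a translate of $f$. Now $M^jf$ is the maximum of $f$ and finitely many such functions. Adjoining them one at a time shows that $F(M^jf)\le F(f)$.

In terms of $a_j=|M^jf|-|f|$, this inequality reads $a_{j+1}\le a_1+(1+\gamma)a_j$. Hence
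$$a_j\le a_1\,\frac{(1+\gamma)^j-1}{\gamma}.$$
Put $\rho=1/(1+2\gamma)$ and define
$$\tilde p=(1-\rho)\sum_{j\ge0}\rho^jM^jf.$$
Then $\tilde p\ge f$, and summing the geometric series gives $|\tilde p|-|f|\le a_1/\gamma$. Also $M^jf(h)\le e^\epsilon M^{j+1}f(h+b)$ for $b\in B$, so
$$\tilde p(h)\le e^\epsilon\rho^{-1}\,\tilde p(h+b)\le e^{\epsilon+2\gamma}\,\tilde p(h+b).$$

Finally, $F(f)\le F(q)\le|p|-(1+\gamma)|q|$, which rearranges to
$$a_1+\gamma(|p|-|f|)\le(1+\gamma)(|p|-|q|).$$
Therefore
$$\sum_h|\tilde p(h)-p(h)|\ \le\ \frac{a_1}\gamma+|p|-|f|\ \le\ \Big(1+\frac1\gamma\Big)(|p|-|q|).$$
Set $\tilde p_h(\omega)=\tilde p(h)$ and integrate over $\omega$, using $\int(|p|-|q|)\le\delta|G|$. $\square$

**Theorem 6.2** (lower bound for all algorithms).

*Proof.* Write $L=\log(N/\delta)$ and $\Lambda=\min\{d,L\}$. Fix the constants $\theta=10^{-3}$, $\beta=10^{-8}$ and $a=10^{-10}$.

We may assume that
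$$\sqrt{d\Lambda}/\epsilon\le N.\tag{6}$$
Otherwise, pass to the largest dimension for which Eq. (6) holds. It holds in dimension $1$, and its left side at most doubles when $d$ increases by one, so $\mathcal R$ falls by a factor of at most $4$. For data in that subspace, projecting $\mathbf w$ onto the subspace can only lower $J_D$.

**Step 1: Residuals.** Let $\Pi$ be the projection onto the ball of radius $3$, and let $s^2=\theta\lambda/(36(c+\lambda))$. We let a vector $\mathbf z\in\mathbb R^d$ stand for the example $(s\Pi\mathbf z,1)$. For a data set $D$ of such vectors, define the *residual*
$$\mathbf r_D(\mathbf w)=-\frac{N\nabla J_D(\mathbf w)}{s\phi'(0)}=-\frac{N\lambda\mathbf w}{s\phi'(0)}-\sum_{\mathbf z\in D}\mathbf g(\mathbf w,\mathbf z),\qquad\mathbf g(\mathbf w,\mathbf z)=\frac{\phi'(s\mathbf w^\top\Pi\mathbf z)}{\phi'(0)}\,\Pi\mathbf z.$$
The Hessian of $J_D$ is at most $(9cs^2+\lambda)\mathbf I\preceq2\lambda\mathbf I$, so
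$$J_D(\mathbf w)-J_D(\mathbf w^*)\ge\frac{\|\nabla J_D(\mathbf w)\|^2}{4\lambda}=\frac{\theta\,\phi'(0)^2}{144(c+\lambda)}\cdot\frac{\|\mathbf r_D(\mathbf w)\|^2}{N^2}.\tag{7}$$

Suppose $\|\mathbf r_D(\mathbf w)\|\le N$. Since $\|\nabla J_D(\mathbf 0)\|\le3s|\phi'(0)|$, strong convexity gives $\|\mathbf w\|\le4s|\phi'(0)|/\lambda$. Then for every $\mathbf z$,
$$\|\mathbf g(\mathbf w,\mathbf z)-\Pi\mathbf z\|\le36cs^2/\lambda\le\theta.\tag{8}$$

Call $R\le N$ *achievable* if $\Pr[\|\mathbf r_D(\mathbf w)\|\le R]\ge3/4$ on every such $D$. By Eq. (7), it suffices to show that some absolute constant times $\sqrt{d\Lambda}/\epsilon$ is not achievable.

**Step 2: Bounded $\Lambda$.** We show that $R=1/(120\epsilon)$ is not achievable. Let $j=\max\{1,\lfloor1/(20\epsilon)\rfloor\}$, so that $3R\le j\le N$. Compare the null data set with one that contains $j$ copies of a unit vector. By Eq. (8), no $\mathbf w$ has residual at most $R$ on both. If $R$ were achievable, applying privacy $j$ times would give
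$$\tfrac34\le\tfrac14e^{j\epsilon}+je^{(j-1)\epsilon}\delta.$$
For $j=1$ the right side is at most $e/4+1/20<3/4$. For $j>1$ it is at most $0.3\,e^{1/20}<3/4$. Both cases are contradictory.

If $\Lambda$ is below an absolute constant $\Lambda_0$, then $d$ or $N$ is bounded. In either case $\sqrt{d\Lambda}$ is bounded, using Eq. (6), and we are done. From now on $\Lambda\ge\Lambda_0$, with $\Lambda_0$ sufficiently large. We write $o(1)$ for quantities that tend to zero uniformly as $\Lambda_0\to\infty$.

**Step 3: The random data set.** Suppose that $R=\theta a\sqrt{d\Lambda}/\epsilon$ is achievable. Set
$$k=\lceil a\Lambda/\epsilon\rceil,\qquad n=\min\{\lfloor N/k\rfloor,\ \lfloor e^{\beta d}\rfloor\}.$$
Then $k\le2a\Lambda/\epsilon\le2aN$, and
$$n\ge\frac1{4a},\qquad\log n\le\min\{\Lambda,\beta d\},\qquad R\le\theta k\sqrt{d/\Lambda},\qquad R\le\theta nk.\tag{9}$$
For the last inequality, note that either $nk\ge N/2$ or $n\ge\sqrt d$.

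Draw $\boldsymbol\xi_0,\dots,\boldsymbol\xi_n$ and $\boldsymbol\zeta_{it}$ ($1\le i\le n$, $1\le t\le k$) independently from $\mathcal N(0,\mathbf I/d)$. Put
$$\mathbf z_{it}=\boldsymbol\xi_0+\boldsymbol\xi_i+\boldsymbol\zeta_{it}.$$
Independently, draw $h$ uniformly from $G=\mathbb Z_{4k}^n$. Let $m_i=\max\{0,k-|h_i|\}$, where $|h_i|$ is the cyclic distance from $h_i$ to $0$.

The data set $D_h$ holds $\mathbf z_{it}$ in slot $(i,t)$ for $t\le m_i$, and is null elsewhere. We call the slots with first index $i$ *cluster $i$*, and we call the cluster *idle* if $m_i=0$. Changing one $h_i$ by $\pm1$ gives a neighboring data set.

Let $\omega$ be the output on $D_h$, and let $P$ be the law of the *state* $(\boldsymbol\xi,\boldsymbol\zeta,h,\omega)$. The state determines the residual $\mathbf r=\mathbf r_{D_h}(\mathbf w(\omega))$ and the *scores* $Y_i=\mathbf r^\top\boldsymbol\xi_i$ for $1\le i\le n$.

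With probability at least $0.99$, the following three conditions hold:

- (i) $\sum_im_i\ge0.24\,nk$.
- (ii) The Gram matrix of $\boldsymbol\xi_0,\dots,\boldsymbol\xi_n$ and the vectors $\bar{\boldsymbol\zeta}_i=m_i^{-1/2}\sum_{t\le m_i}\boldsymbol\zeta_{it}$ (for $m_i\ge1$) is entrywise within $\theta$ of the identity.
- (iii) $\sum_{i,t}\big[(\|\mathbf z_{it}\|-3)_++(\|\boldsymbol\zeta_{it}\|-3)_+\big]\le\theta k$.

Indeed, $\mathbf Em_i=k/4$, so (i) fails with probability at most $2500/n$ by Chebyshev's inequality. Given $h$, the vectors in (ii) are independent with law $\mathcal N(0,\mathbf I/d)$, so (ii) fails with probability at most $2(2n+1)^2e^{-\theta^2d/8}=o(1)$. Each summand in (iii) has mean $O(e^{-d/4})$ by Gaussian concentration, so (iii) fails with probability $o(1)$ by Markov's inequality.

Removing cluster $i$ while keeping $\omega$ fixed adds $\mathbf v_i=\sum_{t\le m_i}\mathbf g(\mathbf w,\mathbf z_{it})$ to the residual. Suppose $\|\mathbf r\|\le R$ and (i)–(iii) hold. By Eq. (8) and (iii), $\mathbf v_i$ is within $2\theta k$ of $m_i(\boldsymbol\xi_0+\boldsymbol\xi_i)+\sqrt{m_i}\,\bar{\boldsymbol\zeta}_i$. Then (ii) gives, for $1\le i,j\le n$,
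$$\|\mathbf v_i\|\le4k,\qquad\big|\mathbf v_i^\top\boldsymbol\xi_j-m_i\mathbf 1[i=j]\big|\le6\theta k.\tag{10}$$

**Step 4: False accusations are rare.** Let $\mathcal F$ be the set of states in which $\|\mathbf r\|\le R+4k$ and some idle cluster has $Y_i\ge0.01k$. Given any $h$ for which cluster $i$ is idle, $\mathbf r$ is independent of $\boldsymbol\xi_i$. Hence $P(\mathcal F)\le ne^{-X}$, where
$$X=\frac{10^{-4}k^2d}{2(R+4k)^2}\ge\frac{10^{-4}}{4\theta^2/\Lambda+64/d}.$$
Eq. (9) gives $X\ge2\log n$, and $d\ge\Lambda$ gives $X\ge2\beta\Lambda$. Therefore
$$P(\mathcal F)\le e^{-\beta\Lambda}.\tag{11}$$

**Step 5: Many clusters are exposed.** Call cluster $i$ *exposed* if $Y_i+m_i\ge0.1k$. We bound the sum of the scores from below and each score from above. Define
$$\mathbf V_0=\boldsymbol\xi_0-\sum_{i=1}^n\boldsymbol\xi_i,\qquad\mathbf V_i=\boldsymbol\xi_i-\sum_{t\le m_i}\boldsymbol\zeta_{it}.$$
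Given $h$, these Gaussian vectors are uncorrelated with every vector in $D_h$. They are therefore independent of $D_h$ and of $\mathbf r$. Put $u=2\sqrt L$. By Chebyshev's inequality, Eq. (9) and the Gaussian tail bound, outside an event of probability $o(1)$ the condition $\|\mathbf r\|\le R$ implies
$$\mathbf r^\top\mathbf V_0\le\theta nk,\qquad\mathbf r^\top\mathbf V_i\le uR\sqrt{(k+1)/d}\quad(1\le i\le n).\tag{12}$$

For each occupied slot, let $\mathbf r^{it}=\mathbf r+\mathbf g(\mathbf w,\mathbf z_{it})$. This is the residual of $\mathbf w$ on the neighbor in which that slot is null. Consider the inequality
$$(\mathbf r^{it})^\top\boldsymbol\zeta_{it}\le u\|\mathbf r^{it}\|/\sqrt d.\tag{13}$$
If the algorithm were run on that neighbor, $\mathbf r^{it}$ would be independent of $\boldsymbol\zeta_{it}$, and Eq. (13) would fail with probability at most $e^{-2L}$. Simultaneous privacy transfers all of these bounds to the actual run with a single exceptional set. So Eq. (13) holds for all occupied slots, except with probability $\delta+e^\epsilon Ne^{-2L}=\delta+o(1)$.

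Now suppose that $\|\mathbf r\|\le R$ and that (i)–(iii) and Eqs. (12) and (13) hold. Then
$$\sum_iY_i=\mathbf r^\top\boldsymbol\xi_0-\mathbf r^\top\mathbf V_0\ge-3\theta nk,\qquad\text{so}\qquad\sum_i(Y_i+m_i)\ge0.2\,nk.\tag{14}$$
Since $\|\mathbf g\|\le4$, Eq. (13) gives $\mathbf r^\top\boldsymbol\zeta_{it}\le u(R+4)/\sqrt d+4\|\boldsymbol\zeta_{it}\|$. Using (iii) and $R/\sqrt d\le\theta\sqrt L/\epsilon$, we obtain
$$Y_i=\mathbf r^\top\mathbf V_i+\sum_{t\le m_i}\mathbf r^\top\boldsymbol\zeta_{it}\ \le\ k\Big(\frac{3uR}{\sqrt d}+4u+13\Big)\ \le\ \frac{kL}\epsilon.$$
Also $Y_i\le2R\le k\sqrt d$. Thus $Y_i+m_i\le2\Gamma k$, where $\Gamma=\min\{L/\epsilon,\sqrt d\}$. By Eq. (14), the number of exposed clusters is at least
$$W=\lceil n/(20\Gamma)\rceil.$$

Let $\mathcal G$ be the set of states outside $\mathcal F$ in which $\|\mathbf r\|\le R$, conditions (i)–(iii) hold, and at least $W$ clusters are exposed. We have shown that
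$$P(\mathcal G)\ge\tfrac34-0.01-\delta-o(1)\ge\tfrac23.$$

**Step 6: Counting removals.** Fix $(\boldsymbol\xi,\boldsymbol\zeta,\omega)$. Let $h$ give a state in $\mathcal G$, and let cluster $i$ be exposed. It is not idle, because the state lies outside $\mathcal F$. Obtain $h'$ by adding $2k$ to $h_i$. This makes cluster $i$ idle and changes the residual to $\mathbf r+\mathbf v_i$.

By Eq. (10), the new residual has norm at most $R+4k$, and cluster $i$ now has score at least $0.094k$. Every other idle cluster has score below $0.016k$. So the new state lies in $\mathcal F$, and it identifies $i$ as the only idle cluster with score above $0.05k$. The map $(h,i)\mapsto h'$ is therefore injective.

For each $(\boldsymbol\xi,\boldsymbol\zeta)$, apply Theorem 6.1 to the densities $p_{D_h}$. Take $B$ to be the signed unit vectors of $G$, and $\gamma=3\epsilon$. Let $\tilde P$ be the measure on states obtained by replacing $p_{D_h}$ with $\tilde p_h$. On any event, $\tilde P$ and $P$ differ by at most $\delta+\delta/(3\epsilon)$. Hence
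$$\tilde P(\mathcal G)\ge\tfrac14,\qquad\tilde P(\mathcal F)\le e^{-\beta\Lambda}+2\delta/\epsilon.$$

The move from $h$ to $h'$ takes $2k$ steps in $B$, so $\tilde p_h(\omega)\le e^{14k\epsilon}\tilde p_{h'}(\omega)$. Sum this over all pairs $(h,i)$ as above, use injectivity, and integrate. This gives $W\tilde P(\mathcal G)\le e^{14k\epsilon}\tilde P(\mathcal F)$. Since $W\ge1$ and $k\epsilon\le2a\Lambda$,
$$\frac14\le e^{28a\Lambda}\Big(e^{-\beta\Lambda}+\frac{2\delta}{\epsilon W}\Big).\tag{15}$$

It remains to bound $\delta/(\epsilon W)$. If $n=\lfloor e^{\beta d}\rfloor$, then
$$\frac\delta{\epsilon W}\le\frac{20\sqrt d}{n}\le e^{-\beta\Lambda/2}.$$
Otherwise $n=\lfloor N/k\rfloor\ge N\epsilon/L$. The assumptions $\delta\le\epsilon$ and $\epsilon\ge N^{-1/3}$ give $e^L\ge\epsilon^{-4}$, and so
$$\frac\delta{\epsilon W}\le\frac{20L^2\delta}{\epsilon^3N}\le20L^2e^{-L/4}\le e^{-\beta\Lambda/2}.$$
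In both cases the right side of Eq. (15) is at most $3e^{(28a-\beta/2)\Lambda}$. This is $o(1)$ because $28a<\beta/2$. The contradiction shows that $R$ is not achievable. $\square$

**Corollary 6.3** (the optimal rate).

*Proof.* The lower bound is Theorem 6.2. For the upper bound, use the best of three algorithms, each of which satisfies the two-sided definition.

- The constant output $\mathbf 0$ has excess risk at most $1/(2\lambda)$.
- Objective perturbation with $\nu(\boldsymbol\eta)\propto e^{-\epsilon\|\boldsymbol\eta\|/4}$, as in [7], is purely private. By Eq. (1), its privacy loss is at most $\epsilon/2+2c/(N\lambda)\le\epsilon$. Since $\mathbf E\|\boldsymbol\eta\|=4d/\epsilon$, Eq. (2) and Markov's inequality give excess risk $O(d^2/(\lambda N^2\epsilon^2))$ with probability $3/4$.
- CGOP has excess risk $O(d\log(N/\delta)/(\lambda N^2\epsilon^2))$ with probability $3/4$, by Theorem 5.1 with $\delta'=1/5$. $\square$
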